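# The price of positive semidefiniteness in entrywise adaptive estimation of time-varying volatility matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wavelet estimators of a time-varying volatility matrix can give each entry its own averaging window, so that stable entries are estimated accurately and recently changed ones are updated quickly. We ask whether any positive semidefinite estimator can do the same. Consider $T$ independent Gaussian returns on $p$ assets with unit variances, whose volatility matrix has, on each day, at most $c_0\ge 20$ non-zero entries per row and eigenvalues at least $\epsilon_0$. Require root mean-square error $\eta$ for every entry that never changes, where $\eta$ and $\epsilon_0$ are below an absolute constant and $T\gtrsim\eta^{-2}$. Without semidefiniteness, a change in an entry can be tracked after $O(\log(1/\eta))$ days. With it, we show that the best worst-case delay has exact order
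$$\min(\kappa,1/\eta)^2\log\{e+1/(\kappa\eta)\},\qquad \kappa=p/\epsilon_0 .$$
Thus day-by-day sparsity does not help, and if $p\ge\sqrt T$, a rolling window is optimal up to a constant. If the sparsity pattern is fixed in time, $c_0$ replaces $p$, up to logarithmic factors. If the variances may change, the obstruction appears with three assets but not with two. We also construct a semidefinite Haar-Fisz estimator that gives each asset, rather than each entry, its own window, and needs only order $p+\log T$ days whatever the conditioning.

## 1 Introduction

An estimated volatility matrix is useful for portfolio choice (Markowitz, 1952) only if it is positive semidefinite (PSD). Otherwise some portfolio is assigned a negative variance, and an optimiser will find it. When the matrix changes over time, the analyst must also decide how much history to use. This paper is about the conflict between these two concerns.

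The usual solution is to use the same history for all entries. Haerdle et al. (2003) select one interval of homogeneity from the data, Mazzetto and Upfal (2023) select one window under general distribution drift, and Lin and Poignard (2026) estimate break dates for the matrix as a whole. With a common window, a break in one correlation discards the history of all the others.

Several authors therefore smooth the entries separately and restore definiteness afterwards; see Ledoit et al. (2003) for GARCH models and Politis (2011) for spectral matrices. Our starting point is the Haar-Fisz estimator of Fryzlewicz (2010), which averages each series of product returns over its own data-driven interval. That paper proves rates in terms of an interval on which the whole matrix is constant. In practice it obtains definiteness by choosing a large enough soft threshold, a device also used by Fan et al. (2013).

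Existing theory suggests that such repairs should be cheap. Thresholding can destroy definiteness (Guillot and Rajaratnam, 2012), and entrywise maps that always preserve it can distort the matrix severely (Damase and Pascoe, 2026). But these results concern particular operations. For stationary data, definite estimators attain the usual sparse rates (Rothman, 2012; Xue et al., 2012). More generally, projecting onto the PSD cone in a given norm at most doubles the error in that norm, as Datta and Zou (2017) exploit for the maximum norm. When each entry has its own window, however, the relevant norm has unknown weights.

We ask whether *any* PSD estimator can keep the benefit of separate windows. We have not found this question in the literature. Our results, all for independent Gaussian returns, are as follows.

- We determine, up to absolute constants, how long a PSD estimator must take to react to a change if it estimates unchanged entries to a given accuracy. The class is that of Fryzlewicz (2010), imposed on each day, with at least 20 non-zero entries allowed per row and with the accuracy and the eigenvalue floor below an absolute constant. The delay is governed by the dimension and not by the sparsity.
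- If the sparsity pattern does not move, the sparsity takes the place of the dimension, up to logarithms. The lower bound then needs only one break, at a known date.
- If the variances may change, three nearly collinear assets produce the obstruction. Two never do.
- If windows are attached to assets instead of entries, semidefiniteness can be had with a minimum window of order $p+\log T$ and no eigenvalue condition.

The change-of-measure step in our lower bound is the classical one from adaptive estimation (Lepski, 1990; Brown and Low, 1996). On its own it costs a logarithm. The new point is that it forces many tiny biases in the same direction, which semidefiniteness converts into an error of constant size in other entries.

Section 2 formulates the question and Section 3 answers it. Section 4 works through a three-asset example. Proofs are collected in the Appendix.

## 2 Motivation

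### 2.1 The multivariate model

Let $\mathbf X_t=(X_{1,t},\dots,X_{p,t})^\top\sim N(0,\Sigma_t)$, $t=1,\dots,T$, be independent, with $\Sigma_t=(c_{i,l}(t))$. The number and location of jumps are unrestricted. The target is the current matrix $\Sigma_T$, whose entries we write as $c_{i,l}$. The *age* of an entry is
$$n_{i,l}=\max\{n\le T:\ c_{i,l}(t)=c_{i,l}\ \text{ for all } T-n<t\le T\}.$$

Following Fryzlewicz (2010), let $\mathcal U(c_0,\epsilon_0)$ be the set of correlation matrices with at most $c_0$ non-zero entries per row and smallest eigenvalue at least $\epsilon_0\in(0,1]$. We use three classes of sequences $(\Sigma_t)$.

- $\mathcal P_{\rm mov}$: every $\Sigma_t$ lies in $\mathcal U(c_0,\epsilon_0)$. The sparsity pattern may move.
- $\mathcal P_{\rm fix}$: in addition, each row has at most $c_0$ entries that are ever non-zero. Their positions are unknown.
- $\mathcal P_{\rm gen}$: all variances lie in $[1/4,2]$ and all eigenvalues are at least $\epsilon_0$. No sparsity is assumed.

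Thus $\mathcal P_{\rm fix}\subset\mathcal P_{\rm mov}\subset\mathcal P_{\rm gen}$. Throughout, $C$ is a sufficiently large absolute constant that may change between appearances, $C_1$ is a fixed sufficiently large absolute constant, and $\asymp$ means equality up to absolute constant factors.

### 2.2 Accuracy and delay

An estimator $\hat\Sigma=(\hat c_{i,l})$ is any symmetric matrix computed from the data. It may depend on the parameters of the class. For a class $\mathcal P$, put
$$r(n)=\sup_{\mathcal P}\ \max_{i,l:\ n_{i,l}\ge n}\ \{\mathbb E(\hat c_{i,l}-c_{i,l})^2\}^{1/2}.$$
The estimator has *accuracy* $\eta$ if $r(T)\le\eta$. This constrains only entries that have never changed. Its *delay* is the smallest $n$ with $r(n)\le1/4$, which is the time it needs to give even a crude estimate of an entry that has changed. We study
$$L(\mathcal P,\eta)=\text{the smallest delay of a PSD estimator with accuracy }\eta\text{ on }\mathcal P .$$

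Each product $X_{i,t}X_{l,t}$ has variance at most 8. Hence, for $\eta\le 1/4$, the rolling sample covariance matrix of the last $\lceil8\eta^{-2}\rceil$ days has accuracy $\eta$ and delay at most $\lceil8\eta^{-2}\rceil$. Adaptive methods are meant to improve on this. They do so if semidefiniteness is dropped, or if the ages are known.

**Proposition 2.1**

*(a) If $\eta\le1/8$ and $T\ge C\eta^{-2}$, there is an estimator, not necessarily PSD, with accuracy $\eta$ and delay at most $C\log(1/\eta)$ on $\mathcal P_{\rm gen}$.*

*(b) If the ages $n_{i,l}$ are revealed, there is a PSD estimator with $r(n)\le C\{\log(pT)/n\}^{1/2}$ on $\mathcal P_{\rm mov}$, for all $n$.*

Any polynomial delay must therefore come from the two difficulties acting together.

## 3 Positive semidefinite estimation of the volatility matrix

### 3.1 Case of unit variances

We first describe an estimator that will turn out to be optimal. Let $J=\lfloor\log_2T\rfloor$ and
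$$S_k=(s_k^{(i,l)})=2^{-k}\sum_{t>T-2^k}\mathbf X_t\mathbf X_t^\top .$$
Up to normalisation, $S_k-S_{k+1}$ holds the right-most Haar coefficients of the product returns at one scale. Choose thresholds $\lambda,\lambda_1$ and a minimum window $l_c=2^{k_0}\le T$.

1. For each $(i,l)$, let $\hat k_{i,l}$ be the first $k\in[k_0,J-1]$ with $|s_k^{(i,l)}-s_{k+1}^{(i,l)}|>\lambda2^{-k/2}$, or $J$ if there is none.
2. Set $\tilde c_{i,l}=s^{(i,l)}_{\hat k_{i,l}}$ and $\tilde\Sigma=(\tilde c_{i,l})$.
3. Replace by zero all entries with $|\tilde c_{i,l}|\le\lambda_1$.
4. Output the resulting matrix if it is PSD, and the identity otherwise.

Steps 1–3 are a simplified version, at the right-hand end of the data, of the wavelet thresholding, bias correction and time-domain thresholding of Fryzlewicz (2010). The variances are bounded, so we do not need the Fisz denominator here.

Our first theorem applies to every estimator, semidefinite or not.

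**Theorem 3.1** *(Lower bound.) Let $20\le c_0\le p$ and $\epsilon_0\le1/2000$. Let either $\mathcal P=\mathcal P_{\rm mov}$ and $\kappa=p/\epsilon_0$, or $\mathcal P=\mathcal P_{\rm fix}$ and $\kappa=c_0/\epsilon_0$. Let $4000\le K\le\kappa/10$ and $1\le n<T$, and suppose that $\hat\Sigma$ has accuracy $\eta$ on $\mathcal P$.*

*Then there are a sequence in $\mathcal P$ and a set of correlations, each equal to $0$ up to time $T-n$ and to $3/4$ afterwards, such that the average $\hat\rho$ of their estimates satisfies*
$$\mathbb P\big(\hat\Sigma\text{ is PSD and }\hat\rho\ge2/5\big)\le2K\eta\exp(Cn/K^2).\tag{1}$$
*For $\mathcal P_{\rm fix}$, the sequence has only one break.*

So when $K\eta$ is small and $n$ is at most of order $K^2$, an accurate estimator is very likely either to be indefinite or to miss much of a large jump.

**Theorem 3.2** *(Upper bounds.) Let $p\ge2$, and let $l_c$ be the smallest power of two that is at least $200\kappa^2\lambda^2$.*

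*(a) Let $\kappa=p/\epsilon_0$, $\eta\le1/\kappa$ and $T\ge C\eta^{-2}$. Take $\lambda^2=C_1\log\{e+1/(\kappa\eta)\}$ and $\lambda_1=0$. On $\mathcal P_{\rm gen}$, the estimator above has accuracy $\eta$, and $r(n)\le\eta+9\lambda n^{-1/2}$ for $n\ge l_c$.*

*(b) Let $\kappa=c_0/\epsilon_0$. Take $\lambda^2=C_1\log(pT)$ and $\lambda_1=\lambda2^{-J/2}$, and suppose $l_c\le T$. On $\mathcal P_{\rm fix}$, we have $r(n)\le C\lambda n^{-1/2}$ for $n\ge l_c$.*

Together these give our main result. Write
$$\Delta(\kappa,\eta)=\min(\kappa,1/\eta)^2\,\log\{e+1/(\kappa\eta)\}.$$

**Theorem 3.3** *(Optimal delay.) Let $20\le c_0\le p$, $\ \epsilon_0,\eta\le10^{-5}$ and $T\ge C\eta^{-2}$.*

*(a) $L(\mathcal P_{\rm mov},\eta)\asymp\Delta(p/\epsilon_0,\eta)$.*

*(b) $L(\mathcal P_{\rm fix},\eta)\ge C^{-1}\Delta(c_0/\epsilon_0,\eta)$. If also $T\ge C\eta^{-2}\log(pT)$, then*
$$L(\mathcal P_{\rm fix},\eta)\le C\min\{\eta^{-2},\ (c_0/\epsilon_0)^2\log(pT)\}.$$

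Part (a) does not involve $c_0$: twenty non-zero entries per row are as costly as a full matrix. If $p/\epsilon_0\ge1/\eta$, and in particular if $p\ge\sqrt T$, the optimal delay is of order $\eta^{-2}$. This is the delay of the rolling window, and it is exponentially longer than that in Proposition 2.1(a). The bound covers every repair of an indefinite estimate, including eigenvalue clipping, shrinkage and raising the soft threshold.

When $\eta\le\epsilon_0/p$, the transition in part (a) is abrupt. Every PSD estimator with accuracy $\eta$ has $r(n)>1/4$ for $n<\Delta/C$. The estimator of Theorem 3.2(a) has $r(n)\le2\epsilon_0/p$ for $n\ge C\Delta$.

The bounds in part (b) match when $c_0/\epsilon_0\ge1/\eta$. They also match for large $T$ when $p\le T^\zeta$, $\eta=T^{-a}$ and $c_0/\epsilon_0\le T^b$, with $0<b<a<1/2$. The delay is then of order $(c_0/\epsilon_0)^2\log T$, with constants depending on $a,b,\zeta$. In general they differ by at most a factor of order $\log(pT)$.

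The mechanism is the Cauchy–Schwarz inequality. Take two portfolios whose covariance is constant. The variance of the first falls sharply. The second is spread over many assets, and its small variance rises in compensation, through tiny average changes in many entries. The data may show that this second variance has risen, but cannot rule out that any given entry has stayed put. An accurate estimator must therefore report nearly the old value for all of these entries. Semidefiniteness then prevents it from reporting the fall in the first variance.

These results do not contradict the theorems of Fryzlewicz (2010), whose rates use a common interval of constancy. They show that the natural entry-by-entry strengthening of those rates is incompatible with semidefiniteness.

### 3.2 The general case

When the variances may change, we can identify the smallest dimension in which the obstruction occurs.

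**Theorem 3.4**

*(a) If $p\ge3$, $\ \epsilon_0,\eta\le10^{-5}$ and $T\ge C\eta^{-2}$, then $L(\mathcal P_{\rm gen},\eta)\asymp\Delta(p/\epsilon_0,\eta)$.*

*(b) If $p=2$, there is a PSD estimator with $r(n)\le C(\log T/n)^{1/2}$ on $\mathcal P_{\rm gen}$ for all $n\ge C\log T$, whatever the value of $\epsilon_0$.*

In particular, with three assets and $\epsilon_0\le\eta$, the rolling window is already optimal up to a constant.

### 3.3 Alternative approach via matrix square roots

Since separate windows for entries are expensive, we consider separate windows for assets. The age of asset $i$ is $n_i=\min_l n_{i,l}$. We represent each asset by a vector and return the Gram matrix of these vectors, which is automatically PSD. Take $l_c=2^{k_0}\ge p$, so that the $S_k$ below are almost surely invertible.

1. Put $V_J=S_J^{1/2}$. For $k=J-1,\dots,k_0$, set
$$F_k=V_{k+1}^{-\top}(S_k-S_{k+1})V_{k+1}^{-1},\qquad V_k=(I+F_k)^{1/2}V_{k+1}.$$
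Then $V_k^\top V_k=S_k$. Let $v_{k,i}$ be the $i$th column of $V_k$.
2. Compute $f_{k,i}=2^{(k+1)/2}\|F_kv_{k+1,i}\|_2/\|v_{k+1,i}\|_2$.
3. Let $\hat k_i$ be the first $k\in[k_0,J-1]$ with $f_{k,i}>\lambda$, or $J$ if there is none.
4. Output $\hat c^{\,G}_{i,l}=\langle v_{\hat k_i,i},v_{\hat k_l,l}\rangle$.

The matrix $F_k$ is a Haar coefficient normalised by the local mean, as in the matrix beta distribution (Olkin and Rubin, 1964). For $p=1$, $f_{k,i}$ is a multiple of the absolute Haar-Fisz coefficient. Smoothing a factor of the matrix to retain definiteness is an established idea (Dai and Guo, 2004), and Stambaugh (1997) combines asset histories of different, known lengths. Here the lengths are unknown.

**Theorem 3.5** *Let $\Sigma_1,\dots,\Sigma_T$ be arbitrary positive definite matrices. Let $\alpha\in(0,1)$, $\lambda^2=C_1\{p+\log(T/\alpha)\}$ and $25\lambda^2\le l_c\le T$. With probability at least $1-\alpha$, the following hold for all $i,l$.*

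*(a) If $\min(n_i,n_l)\ge l_c$, then $|\hat c^{\,G}_{i,l}-c_{i,l}|\le C\lambda\{c_{i,i}c_{l,l}/\min(n_i,n_l)\}^{1/2}$.*

*(b) If $n_i=n_l=T$, then $\hat c^{\,G}_{i,l}=s_J^{(i,l)}$.*

Assets untouched by any break keep the longest window, whatever happens to the others. The minimum window is linear in $p$ and does not depend on $\epsilon_0$. What is given up is the long window for a constant entry in a row that has changed elsewhere. We do not claim that the dependence on $p$ in part (a) is optimal.

## 4 Practical implications using the example of a spread

Consider three assets with volatility matrix
$$\begin{pmatrix}b&h&-h\\h&1&1-a\\-h&1-a&1\end{pmatrix},\qquad h=3\sqrt{\epsilon/2},\tag{2}$$
and one break, at which $(b,a)$ moves from $(1,11\epsilon)$ to $(1/4,41\epsilon)$. Take $\epsilon=10^{-3}$. The volatility of asset 1 halves, and the correlation of assets 2 and 3 slips from 0.989 to 0.959.

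The first change is visible within weeks. The second equals one standard error of the mean of $X_{2,t}X_{3,t}$ only after about 2100 days. In between, an entrywise method aims at the matrix with the new $b$ and the old $a$, which has an eigenvalue of about $-0.022$. If the other five entries keep their old values, semidefiniteness forces the estimate of $b$ to be at least $9/11$, although the truth is $1/4$.

Monitoring the spread $X_{2,t}-X_{3,t}$ does not resolve the difficulty. Its variance nearly quadruples, but this does not say whether $c_{2,2}$, $c_{3,3}$ or $c_{2,3}$ has moved.

The analyst can therefore lengthen the minimum window $l_c$, as in Theorem 3.2, or allow a break to disturb some entries that did not change, as in Section 3.3. Our criterion is worst-case and entrywise, and our constants are not optimised. The theorems describe how the choice of $l_c$ must scale and do not give numerical tuning rules.

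## A Proofs

If $Y$ is the mean of $m$ independent products $X_{i,t}X_{l,t}$ of centred jointly Gaussian variables with variances at most 2, then
$$\operatorname{Var}Y\le\frac8m,\qquad \mathbb E(Y-\mathbb EY)^4\le\frac C{m^2},\qquad \mathbb P\Big(|Y-\mathbb EY|>\frac x{\sqrt m}\Big)\le2e^{-x^2/C}\tag{3}$$
for $0\le x\le\sqrt m$. The last bound is Bernstein's inequality (Vershynin, 2018, Section 2.8). Also, summing a geometric series in step 1 of Section 3.1 gives the deterministic bound
$$|\tilde c_{i,l}-s_k^{(i,l)}|\le3.5\,\lambda2^{-k/2},\qquad k_0\le k\le\hat k_{i,l}.\tag{4}$$

**Lemma A.1** *On $\mathcal P_{\rm gen}$, if $1\le\lambda^2\le l_c\le n_{i,l}$, then*
$$\mathbb E(\tilde c_{i,l}-c_{i,l})^2\le Cl_c^{-1}e^{-\lambda^2/C}+81\lambda^2/n_{i,l}.$$
*If $n_{i,l}=T$, the last term may be replaced by $16/T$.*

**Proof.** Let $k^*=\lfloor\log_2n_{i,l}\rfloor$. For $k\le k^*$, the variable $\xi_k=s_k^{(i,l)}-c_{i,l}$ is centred. For $k<k^*$, (3) gives
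$$\mathbb P(\hat k_{i,l}=k)\le\mathbb P(|\xi_k|+|\xi_{k+1}|>\lambda2^{-k/2})\le4e^{-\lambda^2/C}.$$
By the Cauchy–Schwarz inequality and the fourth-moment bound, the event $\{\hat k_{i,l}<k^*\}$ contributes at most $\sum_{k\ge k_0}C2^{-k}e^{-\lambda^2/C}$ to the mean-square error.

Otherwise, by (4), the error is at most $|\xi_{k^*}|+3.5\lambda2^{-k^*/2}$. Its second moment is at most $2(\sqrt8+3.5\lambda)^2/n_{i,l}\le81\lambda^2/n_{i,l}$. If $n_{i,l}=T$, the error on this event is $\xi_J$, and $\mathbb E\xi_J^2\le16/T$. □

**Proof of Proposition 2.1.** For (a), apply Lemma A.1 to $\tilde\Sigma$ with $\lambda^2=C_1\log(1/\eta)$ and $\lambda^2\le l_c<2\lambda^2$. This gives $r(T)\le\eta$, and $r(n)\le\eta+9\lambda n^{-1/2}$ for $n\ge l_c$.

For (b), let $\lambda^2=C_1\log(pT)$ and let $m_{i,l}$ be the mean of the last $n_{i,l}$ products. Consider the correlation matrices whose $(i,l)$ entry is within $\lambda n_{i,l}^{-1/2}$ of $m_{i,l}$ whenever $n_{i,l}\ge\lambda^2$. Output the one of least Frobenius norm, or the identity if there is none. By (3), this set contains $\Sigma_T$ with probability at least $1-T^{-2}$, and then every error is at most $2\lambda n_{i,l}^{-1/2}$. No error ever exceeds 2, so the claim follows. □

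**Proof of Theorem 3.1.**

*Parameters.* Let $s_{\max}$ be the largest even integer not exceeding $p/3$ for $\mathcal P_{\rm mov}$, or $c_0/3$ for $\mathcal P_{\rm fix}$. Then $s_{\max}/\epsilon_0\ge\kappa/5$. Since $\epsilon_0\le1/2000$, the intervals $[1000s,s/\epsilon_0]$, $s=4,6,\dots,s_{\max}$, cover $[4000,\kappa/10]$. So we may write $K=s/\epsilon$ with such an $s$ and with $\epsilon_0\le\epsilon\le10^{-3}$. Put
$$g=3\sqrt\epsilon,\qquad h=g/\sqrt2,\qquad\theta=30\epsilon.$$

*Matrices.* For a symmetric $s\times s$ matrix $B$ with unit diagonal, define
$$\Sigma(\rho,B)=\begin{pmatrix}I&\rho I&hI\\\rho I&I&-hI\\hI&-hI&B\end{pmatrix}\oplus I_{p-3s}.$$
We call the third group of assets the basket. Passing to normalised sums and differences of the first two groups turns the leading block into
$$(1+\rho)I\ \oplus\ \begin{pmatrix}(1-\rho)I&gI\\gI&B\end{pmatrix}.$$
Both $(\rho,a)=(0,11\epsilon)$ and $(\rho,a)=(3/4,41\epsilon)$ satisfy
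$$(1-\rho-\epsilon)(a-\epsilon)\ge g^2.\tag{5}$$
For either pair, therefore, $B\succeq aI$ implies $\Sigma(\rho,B)\succeq\epsilon I$.

Marcus et al. (2018) prove that for every even $s$ and every $d\ge3$, there is a $d$-regular bipartite multigraph on $s$ vertices whose adjacency eigenvalues, apart from one copy each of $\pm d$, have modulus at most $2\sqrt{d-1}$. Take $d=16$ and let $Q$ be the adjacency matrix divided by 16. Then
$$B_0=I-(1-11\epsilon)Q$$
has unit diagonal, satisfies $B_0\mathbf1=11\epsilon\mathbf1$, and has eigenvalues at least $1/2$ on $\mathbf1^\perp$.

Let $\mathcal R$ be the set of symmetric $s\times s$ matrices with non-negative entries, zero diagonal and unit row sums. These have operator norm 1. For $R\in\mathcal R$, the matrix $B_0+\theta R$ has eigenvalue $41\epsilon$ on $\mathbf1$, and eigenvalues at least $1/2-\theta\ge41\epsilon$ on $\mathbf1^\perp$. Hence
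$$\Sigma_{\rm old}=\Sigma(0,B_0),\qquad\Sigma_R=\Sigma(3/4,B_0+\theta R)$$
are correlation matrices with eigenvalues at least $\epsilon_0$.

*Sequences.* Take $\Sigma_t=\Sigma_{\rm old}$ for $t\le T-n$, and $\Sigma_t=\Sigma_{R_t}$ afterwards.

- For $\mathcal P_{\rm fix}$, let $R_t=\bar R=(\mathbf1\mathbf1^\top-I)/(s-1)$. Since $3s\le c_0$, any choice of $R_t\in\mathcal R$ gives a sequence in $\mathcal P_{\rm fix}$.
- For $\mathcal P_{\rm mov}$, let the $R_t$ be adjacency matrices of independent, uniformly random perfect matchings. Each row of $\Sigma_t$ has at most $1+16+1+2=20$ non-zero entries, so every realisation lies in $\mathcal P_{\rm mov}$.

Let $\mathbb P$ be the resulting law of the data, averaged over the matchings in the second case. It suffices to prove (1) under $\mathbb P$, because some realisation then satisfies it too. The correlations in the theorem are $c_{i,s+i}$, $i\le s$.

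*A divergence bound.* For four distinct basket indices $i,j,k,l$, let
$$H=(e_i-e_j)(e_l-e_k)^\top+(e_l-e_k)(e_i-e_j)^\top.$$
This matrix has rank two, norm 2 and range in $\mathbf1^\perp$. Suppose that $R,R'\in\mathcal R$ and $R-R'=\gamma H$ with $|\gamma|\le1$. We claim that
$$\chi^2\{N(0,\Sigma_R)\,\|\,N(0,\Sigma_{R'})\}\le26\,\theta^2\gamma^2.\tag{6}$$

Let $M=\Sigma_{R'}^{-1/2}(\Sigma_R-\Sigma_{R'})\Sigma_{R'}^{-1/2}$. If $\|M\|<1$, Gaussian integration shows that the left side of (6) is $\det(I-M^2)^{-1/2}-1$. The non-zero eigenvalues of $M$ are those of $\theta\gamma G^{-1}H$, where the Schur complement
$$G=B_0+\theta R'-36\epsilon I$$
is the inverse of the basket block of $\Sigma_{R'}^{-1}$. The matrix $G$ preserves $\mathbf1^\perp$ and has eigenvalues at least $1/2-66\epsilon\ge0.4$ there. So $M$ has at most two non-zero eigenvalues, each of modulus at most $5\theta|\gamma|\le0.15$. The divergence is thus at most $(1-25\theta^2\gamma^2)^{-1}-1$, which proves (6).

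*Each basket entry might be constant.* Fix basket indices $i\ne l$, and put $q=1/(s-1)$. We construct a law $\mathbb P'$, a mixture over sequences in $\mathcal P$, under which this entry equals $(B_0)_{i,l}$ at all times.

For $\mathcal P_{\rm fix}$, choose any two further basket indices $j,k$ and replace $\bar R$ by $\bar R-qH$. This matrix lies in $\mathcal R$ and has $(i,l)$ entry zero. By (6), the divergence on each of the last $n$ days is at most $26\theta^2q^2$.

For $\mathcal P_{\rm mov}$, condition each matching to avoid the edge $\{i,l\}$. Let $\mu_0$ and $\mu_1$ be the laws of one observation given that the matching avoids or contains this edge. The unconditioned law is $\mu=(1-q)\mu_0+q\mu_1$, so
$$\chi^2(\mu\|\mu_0)=q^2\chi^2(\mu_1\|\mu_0).$$
Draw a uniform matching $R'$ avoiding $\{i,l\}$. It contains edges $\{i,k\}$ and $\{j,l\}$ for some $j,k$. Replacing these by $\{i,l\}$ and $\{j,k\}$ gives $R=R'+H$. Each matching containing $\{i,l\}$ arises from exactly $s-2$ choices of $R'$, so $R$ is uniform among such matchings. Joint convexity of $\chi^2$ and (6) give $\chi^2(\mu_1\|\mu_0)\le26\theta^2$. The daily divergence is again at most $26\theta^2q^2$.

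In both cases, $\theta q\le40/K$, so independence across days yields
$$\mathbb E'(d\mathbb P/d\mathbb P')^2\le\exp(41600\,n/K^2).$$
Let $\hat b_{i,l}$ be the estimate of the chosen basket entry. Accuracy gives $\mathbb E'\{\hat b_{i,l}-(B_0)_{i,l}\}^2\le\eta^2$. By the Cauchy–Schwarz inequality,
$$\mathbb E|\hat b_{i,l}-(B_0)_{i,l}|\le\eta':=\eta\exp(20800\,n/K^2).\tag{7}$$
Although $\mathbb P'$ depends on $(i,l)$, the expectation in (7) is always under the same law $\mathbb P$. Apart from the off-diagonal basket entries and the correlations $c_{i,s+i}$, all entries are constant under $\mathbb P$, and so have mean absolute error at most $\eta$.

*Semidefiniteness.* In the three groups of coordinates, let
$$z=(\mathbf1,-\mathbf1,0)/\sqrt{2s},\qquad w=(0,0,\mathbf1)/\sqrt s.$$
Define $U,V,W$ by
$$w^\top\hat\Sigma w=11\epsilon+U,\qquad z^\top\hat\Sigma w=g+V,\qquad z^\top\hat\Sigma z=1-\hat\rho+W.$$
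The variables $V$ and $W$ involve only errors in constant entries. Summing the entrywise bounds gives
$$\mathbb E|U|\le s\eta',\qquad\mathbb E|V|\le\sqrt2\,s\eta,\qquad\mathbb E|W|\le2s\eta.$$
By Markov's inequality, the event
$$|U|\le\epsilon,\qquad|V|\le\sqrt\epsilon/10,\qquad|W|\le1/10$$
fails with probability at most $K\eta'(1+10\sqrt{2\epsilon}+20\epsilon)\le2K\eta'$.

If this event holds and $\hat\Sigma$ is PSD, then
$$12\epsilon\;z^\top\hat\Sigma z\ \ge\ (w^\top\hat\Sigma w)(z^\top\hat\Sigma z)\ \ge\ (z^\top\hat\Sigma w)^2\ \ge\ 8.41\,\epsilon .$$
Hence $z^\top\hat\Sigma z>0.7$ and $\hat\rho<0.4$. This proves (1). □

**Proof of Theorem 3.2.** (a) Since $x^2\log(e+1/x)$ is bounded on $(0,1]$, we have $l_c\le C\eta^{-2}\le T$. By (4),
$$\|\tilde\Sigma-S_{k_0}\|\le3.5\,p\lambda l_c^{-1/2}\le\epsilon_0/4.$$
So $\tilde\Sigma$ is PSD whenever $S_{k_0}\succeq(\epsilon_0/4)I$.

Represent the $l_c\times p$ matrix of the latest returns as $\mathbf X=\sqrt{\epsilon_0}\,\mathbf Z+\mathbf Y$, where $\mathbf Z$ has independent standard normal entries and is independent of $\mathbf Y$. Given $\mathbf Y$, choose an orthogonal projection $\Pi$ of rank $l_c-p$ with $\Pi\mathbf Y=0$. Then
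$$\mathbf X^\top\mathbf X\succeq\epsilon_0\mathbf Z^\top\Pi\mathbf Z.$$
The smallest singular value of an $m\times p$ standard Gaussian matrix is at least $\sqrt m-\sqrt p-x$ with probability at least $1-e^{-x^2/2}$ (Davidson and Szarek, 2001). Take $m=l_c-p$ and $x=0.4\sqrt{l_c}$. Since $p\le l_c/200$, this lower bound exceeds $\sqrt{l_c}/2$.

Therefore $\tilde\Sigma$ fails to be PSD with probability at most $e^{-0.08l_c}\le e^{-16\kappa^2\lambda^2}$. This is at most $\eta^2/12$, because
$$2\kappa^2\lambda^2\ge\kappa^2+\lambda^2\ge1+\log(1/\eta).$$
The identity has entrywise error at most 2, so step 4 adds at most $\eta^2/3$ to each mean-square error.

The first term in Lemma A.1 is at most $C\kappa^{-2}\{e+1/(\kappa\eta)\}^{-C_1/C}$, which is at most $\eta^2/3$ for large $C_1$. Finally, $16/T\le\eta^2/3$. Both claims now follow from the lemma.

(b) Write $\bar\Sigma_k=\mathbb ES_k$. Let $\mathcal E$ be the event that every entry of $S_k-\bar\Sigma_k$ has modulus at most $\lambda2^{-k/2}/2$, for all $k_0\le k\le J$. By (3) and a union bound, $\mathbb P(\mathcal E^c)\le T^{-2}$. On $\mathcal E$, step 1 cannot stop while the entry is constant over both windows being compared. Together with (4), this gives
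$$\hat k_{i,l}\ge\lfloor\log_2n_{i,l}\rfloor,\qquad|\tilde c_{i,l}-(\bar\Sigma_k)_{i,l}|\le4\lambda2^{-k/2}\quad(k_0\le k\le\hat k_{i,l}).\tag{8}$$

On $\mathcal E$, an entry that is identically zero has $\hat k_{i,l}=J$ and is removed in step 3. That step moves no entry by more than $\lambda_1$. The resulting matrix thus differs from $\bar\Sigma_{k_0}$ in at most $c_0$ places per row, each time by at most $5\lambda l_c^{-1/2}$. The difference has operator norm at most $5c_0\lambda l_c^{-1/2}\le\epsilon_0/2$. Since $\bar\Sigma_{k_0}\succeq\epsilon_0I$, step 4 changes nothing.

For $n_{i,l}\ge l_c$, taking $k=\lfloor\log_2n_{i,l}\rfloor$ in (8) bounds the error on $\mathcal E$ by $8\lambda n_{i,l}^{-1/2}$. Also, $|\hat c_{i,l}|\le|s_{k_0}^{(i,l)}|+1$ always, so the error has a bounded fourth moment. Hence $\mathcal E^c$ contributes at most $C/T$ to the mean-square error. □

**Proof of Theorem 3.3.** Let $\kappa$ be as in Theorem 3.1, and put
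$$K=\min\{\kappa/10,\ 1/(15\eta)\}\ge4000.$$
Suppose that a PSD estimator has accuracy $\eta$ and delay $n$. If $n=T$, the lower bounds hold because $\Delta(\kappa,\eta)\le C\eta^{-2}$.

Otherwise, consider the sequence from Theorem 3.1. Minkowski's inequality gives $\mathbb E(\hat\rho-3/4)^2\le1/16$, so $\mathbb P(\hat\rho\ge2/5)\ge24/49$ by Chebyshev's inequality. From (1),
$$n\ge C^{-1}K^2\log\frac1{5K\eta}=C^{-1}K^2\log\max\Big(\frac2{\kappa\eta},\,3\Big).$$
The right side is at least a constant multiple of $\Delta(\kappa,\eta)$, which proves both lower bounds.

For the upper bound in (a), use the rolling window if $\kappa\eta>1$. If $\kappa\eta\le1$, Theorem 3.2(a) gives $r(l_c)\le2/\kappa\le1/4$ with $l_c\le C\Delta(\kappa,\eta)$.

For (b), use the better of the rolling window and the estimator of Theorem 3.2(b). The latter has accuracy $C\lambda T^{-1/2}\le\eta$ and delay at most $Cl_c$. If it is unavailable because $l_c>T$, the rolling window already meets the stated bound. □

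**Proof of Theorem 3.4.** (a) The upper bound just proved holds on $\mathcal P_{\rm gen}$. For $p\ge20$, the lower bound follows from $\mathcal P_{\rm mov}\subset\mathcal P_{\rm gen}$.

For $3\le p<20$, take $\kappa=p/\epsilon_0$, choose $K$ as in the previous proof, and put $\epsilon=2/K\in[\epsilon_0,10^{-3}]$. Use the one-break sequence (2), padded with an identity matrix, with the new values holding on the last $n$ days. Let
$$z=e_1,\qquad w=(e_2-e_3)/\sqrt2,\qquad y=(e_2+e_3)/\sqrt2.$$
Then $y$ is an eigenvector with eigenvalue $2-a$, and the matrix acts on the span of $z,w$ as $\left(\begin{smallmatrix}b&g\\g&a\end{smallmatrix}\right)$, with $g=3\sqrt\epsilon$. By (5), the sequence lies in $\mathcal P_{\rm gen}$. Only $c_{1,1}$ and $c_{2,3}$ change.

Adding $2\theta yy^\top$ after the break, with $\theta=30\epsilon$, gives another sequence in $\mathcal P_{\rm gen}$, in which $c_{2,3}$ is constant. The corresponding matrix $M$ has one non-zero eigenvalue, of modulus $2\theta/(2-41\epsilon+2\theta)\le\theta$. The daily divergence is therefore at most $\theta^2=3600/K^2$. As in (7),
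$$\mathbb E|\hat c_{2,3}-(1-11\epsilon)|\le\eta'.$$

Set $\hat\rho=1-\hat c_{1,1}$. In the last step of the proof of Theorem 3.1, we now have $\mathbb E|U|\le2\eta'$, $\mathbb E|V|\le\sqrt2\eta$ and $W=0$. This gives (1), and the lower bound follows as for Theorem 3.3.

(b) Compute $\tilde\Sigma$ with $\lambda^2=C_1\log(2T)$ and $1024\lambda^2\le l_c<2048\lambda^2$. Select an entry with the smallest stopping index, call that index $k$, and put $\tau=4\lambda2^{-k/2}\le1/8$. Move this entry by the least amount that makes the matrix PSD. If no move of size at most $72\tau$ does so, output the identity.

On the event $\mathcal E$, (8) shows that $\tilde\Sigma$ is entrywise within $\tau$ of $\bar\Sigma_k$, which is PSD with diagonal in $[1/4,2]$. Hence $\tilde c_{1,1},\tilde c_{2,2}\ge1/8$ and $\det\tilde\Sigma\ge-9\tau$. A negative determinant can then be removed by raising either diagonal entry by at most $72\tau$, or by lowering $|\tilde c_{1,2}|$ by at most $36\tau$. So the repair succeeds on $\mathcal E$.

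By (8), the selected entry satisfies $\tau\le C\lambda n_{i,l}^{-1/2}$. Thus every entry with $n_{i,l}\ge l_c$ has error at most $C\lambda n_{i,l}^{-1/2}$ on $\mathcal E$. The event $\mathcal E^c$ is handled as in Theorem 3.2(b), since $|\hat c_{i,l}|\le|s_{k_0}^{(i,l)}|+C$. □

**Proof of Theorem 3.5.** We first show that an asset is unlikely to stop while its row is constant. Fix $i$ and $k\ge k_0$ with $N=2^{k+1}\le n_i$. Let $\mathbf X$ be the $N\times p$ matrix of the latest returns, $x$ its $i$th column, and $P$ the projection onto its column space. Let $\Psi$ be diagonal, equal to $+1$ on the later half of these days and $-1$ on the earlier half. Then $S_k-S_{k+1}=\mathbf X^\top\Psi\mathbf X/N$, and so
$$f_{k,i}^2=N\|P\Psi x\|_2^2/\|x\|_2^2.$$
This is unchanged by rescaling asset $i$, so assume $c_{i,i}=1$.

The vector $\beta=\Sigma_te_i$ is constant over these days. Hence $\mathbf Y=\mathbf X-x\beta^\top$ is independent of $x\sim N(0,I_N)$. Let $P_0$ project onto the column space of $\mathbf Y$, which has dimension at most $p-1$. The columns of $\mathbf X$ span the same space as $x$ and the columns of $\mathbf Y$. Therefore
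$$\|P\Psi x\|_2^2=\|P_0\Psi x\|_2^2+\frac{(x^\top\Psi x-\langle P_0x,P_0\Psi x\rangle)^2}{\|x\|_2^2-\|P_0x\|_2^2}.\tag{9}$$

Let $u=\log(20p^2T/\alpha)$. Given $\mathbf Y$, both $\|P_0x\|_2^2$ and $\|P_0\Psi x\|_2^2$ are chi-squared with at most $p$ degrees of freedom. Each exceeds $2p+3u$ with probability at most $e^{-u}$ (Laurent and Massart, 2000). Taking $C_1$ large makes $(p+u)/N$ as small as we wish. So (3), applied to each half of the window, gives
$$|x^\top\Psi x|\le C\sqrt{Nu},\qquad\|x\|_2^2\ge N/2,$$
except with probability $4e^{-u}$. On these events the denominator in (9) is at least $N/4$, and $f_{k,i}^2\le C(p+u)\le\lambda^2$.

Take a union bound over $i$ and $k$, and apply (3) once more to standardised returns. With probability at least $1-\alpha$, we have $\hat k_i\ge\lfloor\log_2n_i\rfloor$ for all $i$, and
$$|s_k^{(i,l)}-c_{i,l}|\le\lambda2^{-k/2}(c_{i,i}c_{l,l})^{1/2}\quad\text{whenever } l_c\le2^k\le\min(n_i,n_l).\tag{10}$$
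The first of these facts proves (b).

For (a), let $k=\lfloor\log_2\min(n_i,n_l)\rfloor$. Since $|\sqrt{1+y}-1|\le|y|$ for $y\ge-1$, the spectral theorem gives, for $k\le j<\hat k_i$,
$$\|v_{j,i}-v_{j+1,i}\|_2\le\|F_jv_{j+1,i}\|_2\le\lambda2^{-(j+1)/2}\|v_{j+1,i}\|_2.$$
The coefficients on the right sum to at most $\tau=2.5\lambda2^{-k/2}\le1/2$. If $m$ is the largest of the norms $\|v_{j,i}\|_2$, $k\le j\le\hat k_i$, then $m\le\|v_{k,i}\|_2+\tau m$. Hence $m\le2\|v_{k,i}\|_2$ and
$$\|v_{\hat k_i,i}-v_{k,i}\|_2\le2\tau\|v_{k,i}\|_2.$$
The same holds for asset $l$. Since $\langle v_{k,i},v_{k,l}\rangle=s_k^{(i,l)}$,
$$|\hat c^{\,G}_{i,l}-s_k^{(i,l)}|\le(4\tau+4\tau^2)\big(s_k^{(i,i)}s_k^{(l,l)}\big)^{1/2}.$$
Combining this with (10), for the pairs $(i,l)$, $(i,i)$ and $(l,l)$, proves (a). □
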